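# Spherical Orthonormal Features Are a Worst-Case Bottleneck for Least-Squares Behavioral Foundation Models under Low Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Latent Dynamics Prediction (RLDP) learns $d$-dimensional state features that lie on a sphere and are regularized toward orthonormality. Its control guarantee assumes both a small loss and a reward that is linear in the features. We show that these requirements conflict, and we determine the worst-case cost. The encoder may be any measurable map, the data distribution is atomless, and the rewards are bounded by one and lie in a $k$-dimensional space known in advance, with $k\ge4$ and $d\ge k+2$.

The optimal worst-case $L^2$ reward error of spherical orthonormal features is exactly $\frac12\sqrt{k/d}$. With exact successor features and least-squares task inference, their optimal worst-case regret is $\Theta\big(\min\{1,D\sqrt{k/d}\}/(1-\gamma)\big)$, where $D$ bounds the state-occupancy mismatch. The lower bound holds in a deterministic environment where the RLDP loss can be zero. It applies to every global minimizer, for every prediction horizon and every positive regularization coefficient. Removing the sphere, the orthogonality, or least-squares inference removes the dependence on $D$.

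## 1 Introduction

A Behavioral Foundation Model (BFM) based on successor features answers a new task by regressing its reward on pretrained features and running the optimal policy for the fitted reward (Barreto et al., 2017; Touati et al., 2023). If the tasks span a $k$-dimensional space, then $k$ well-chosen features solve all of them, however rarely the data visit the rewarding states.

Jajoo et al. (2026) learn these features with RLDP. It predicts future latent states, normalizes every feature vector to length $\sqrt d$, and pushes the feature second moment toward the identity. They report strong results on low-coverage data. Their Lemma 1 bounds the regret of latent-model control by a quantity that vanishes with the loss and the actor error, assuming among other things that the reward is linear in the features. One might hope that a moderately overcomplete representation can always meet this assumption. This leads to our question:

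> *How many spherical, orthonormal features does a BFM need to solve a $k$-dimensional family of tasks?*

The obstruction starts with a simple inequality. With such features, a unit bonus on a region of data mass $q$ is fitted with magnitude at most $dq$. For $d=512$ and $q=10^{-4}$, about five percent of the bonus survives at best.

This alone does not force poor control. Policies are unchanged when rewards are rescaled, so an encoder could shrink all rewards equally and hide the resulting distortion on a few states. Our main construction rules out every such strategy.

We obtain three results, for atomless data, bounded rewards, and measurable encoders that may depend on the reward class.

1. For $d\ge k+2$, the optimal worst-case reward error is exactly $\frac12\sqrt{k/d}$ (Theorem 1).
2. If also $k\ge4$, we determine the optimal worst-case regret of the exact least-squares BFM up to an absolute constant (Theorem 2). For mismatch $D\ge1$ and small $\varepsilon$, regret $\varepsilon/(1-\gamma)$ takes $\Theta(kD^2/\varepsilon^2)$ features.
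3. For $d>4k$, dropping any one of normalization, orthogonality and least squares allows a bound independent of coverage (Proposition 3).

## 2 Related Work

**Limits of zero-shot RL.** Zheng et al. (2026) show that exact Forward-Backward (FB) representations for all rewards need as many dimensions as there are state-action pairs. Such rank obstructions disappear when the rewards lie in a known space of dimension at most $d$. Our bound holds for $k=4$ and arbitrarily large $d$. Ollivier (2025) identifies optimal features for random rewards under strong behavior regularization, with no pointwise norm constraint.

**Task inference.** Tu et al. (2026) observe that least squares can misrepresent rare high-reward states. They bound regret by the product of a reward residual and an occupancy residual, and propose another inference rule. We use an $L^2$ form of that standard inequality. Cetin et al. (2024) study nonlinear task encodings. To our knowledge, no earlier lower bound isolates the combination of constant norm and orthonormality. The FB implementation of Touati et al. (2023) also uses this combination, and our lower bound does not depend on the training objective.

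**Tight frames.** Spherical orthonormal encoders are equal-norm tight frames, and the RLDP regularizer is a shifted frame potential (Benedetto and Fickus, 2003). The transform of Forster (2002) produces such frames while preserving the signs of linear functions, but not their values. Our upper bound uses a ridge version of the Student-$t$ scatter estimator (Maronna, 1976; Kent and Tyler, 1991). Our lower bound uses the classical trace method for counting functions concentrated on a small set (Landau, 1967).

## 3 Preliminaries

**An instance** consists of:

- an MDP with a standard Borel state space $\mathcal S$, finite action sets that may depend on the state, an initial distribution $\nu$, and a discount $\gamma\in(0,1)$;
- an offline state-action distribution $\rho$ whose state marginal $\mu$ is atomless;
- a linear space $\mathcal R$ of bounded Borel rewards, of dimension at most $k$.

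Let $\mathcal R_1=\{r\in\mathcal R:\sup_s|r(s)|\le1\}$ and $J_r(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tr(s_{t+1})$. Norms and inner products of functions are taken in $L^2(\mu)$.

**Coverage.** Let $q_\pi$ be the $\mu$-density of $(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_{t+1}\in\cdot)$, which we assume exists. Define
$$D_\mu=\sup_{\pi,\pi'}\|q_\pi-q_{\pi'}\|.$$
Jajoo et al. use the corresponding $L^2(\rho)$ distance between the occupancy densities of $(s_t,a_t)$. Write $D_\rho$ for its supremum over pairs of policies. Averaging over actions gives $\gamma D_\mu\le D_\rho$.

**The RLDP loss.** A Borel encoder $\phi:\mathcal S\to\mathbb R^d$ is *spherical* if $\|\phi(s)\|^2=d$ for every $s$. It is *orthonormal* if $\Sigma_\phi:=\mathbb E_\mu[\phi\phi^\top]=I_d$. The loss is
$$\mathcal L_{RLDP}=\mathcal L_d+\lambda\mathcal L_r,\qquad \mathcal L_r=\|\Sigma_\phi-I_d\|_F^2,$$
where $\mathcal L_d$ is the squared error of an $H$-step latent rollout with the target encoder equal to $\phi$.

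We allow any Borel predictor. In a deterministic MDP every injective encoder then attains $\mathcal L_d=0$: the predictor decodes the state, applies the transition, and encodes the result.

**The BFM.** With exact successor features, the policy $\pi_z$ is greedy for the optimal action values of the reward $\phi^\top\Sigma_\phi^+z$, where $^+$ denotes the pseudoinverse. RLDP infers $z=\mathbb E_\mu[\phi r]$. The deployed policy $\hat\pi_r$ is therefore optimal for the least-squares fit
$$\hat r(s)=\phi(s)^\top\Sigma_\phi^+\,\mathbb E_\mu[\phi r].$$
Ties are broken by a fixed, possibly random, rule that sees only the state and the set of maximizing actions. Define
$$\operatorname{Reg}(\phi,r)=\max_\pi J_r(\pi)-J_r(\hat\pi_r).$$

## 4 Main Results

We treat reward approximation first and control second. All proofs are in the Appendix.

### 4.1 Representing Rewards with Spherical Orthonormal Features

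**Theorem 1 (Exact approximation error).** *For every atomless $\mu$, every $k\ge1$ and every $d\ge k+2$,*
$$\boxed{\ \max_{\dim\mathcal R\le k}\ \inf_\phi\ \sup_{r\in\mathcal R_1}\|r-\hat r\|=\frac12\sqrt{\frac kd}\ }$$
*where $\phi$ ranges over spherical orthonormal encoders. The upper bound holds with injective encoders.*

In particular, the minimum RLDP loss in a deterministic instance is zero. For $\lambda>0$, every global minimizer is therefore exactly orthonormal and subject to this worst-case error.

### 4.2 Zero-Shot RL with Spherical Orthonormal Features

**What is the best control guarantee compatible with a small RLDP loss?** The next theorem shows that, up to a constant, the error of Theorem 1 is amplified by the full occupancy mismatch.

**Theorem 2 (Minimax control bound).** *There is an absolute constant $c>0$ such that the following hold for all $k\ge4$, $d\ge k+2$, $D>0$ and $\gamma\in(0,1)$.*

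*(a) In every instance with $D_\mu\le D$,*
$$\inf_\phi\sup_{r\in\mathcal R_1}\operatorname{Reg}(\phi,r)\le\frac1{1-\gamma}\min\Big\{2,\ \frac D2\sqrt{\frac kd}\Big\},$$
*where $\phi$ ranges over injective spherical orthonormal encoders.*

*(b) There are a deterministic instance with $O(d/k)$ actions and $D_\mu\le D$, and a distribution on $\mathcal R_1$, such that every spherical encoder with $\mathcal L_r\le k/10$ satisfies*
$$\boxed{\ \mathbb E_r\operatorname{Reg}(\phi,r)\ge\frac c{1-\gamma}\min\Big\{1,\ D\sqrt{\frac kd}\Big\}.\ }$$
*If $\gamma\ge1-\sqrt{k/d}$, this instance also has $D_\rho\le D$.*

Part (b) covers every spherical encoder with $\mathcal L_{RLDP}\le\lambda k/10$, for any $H$ and any $\lambda>0$. For $k\ge10$, this includes the whole range $\mathcal L_{RLDP}<\lambda$ of Lemma 1 of Jajoo et al.

That lemma is not contradicted. On this instance, no encoder in its loss range satisfies its linearity assumption for all tasks. A guarantee for the deployed BFM that drops the assumption must pay the boxed term, even at zero loss and with the best encoder.

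## 5 Constructions

This section addresses two questions. (a) Which environment forces the lower bound? (b) Which design choices are responsible for it?

### 5.1 A Low-Coverage Instance

Let
$$m=\lfloor k/2\rfloor,\qquad p=c_0m/d,\qquad n=\lceil1/p\rceil,\qquad c_0=10^{-15}.$$
There are three sets of absorbing states, each state having a single action. Common and rare states carry a unit label $e(s)\in\mathbb R^{2m}$.

| Set | States | Label $e(s)$ | Reward $r_\theta(s)$ | Data mass |
|---|---|---|---|---|
| Common, $X$ | $(i,t)\in[m]\times[0,1]$ | $e_i$ | $\frac12\theta^\top e(s)$ | $1-3p$ |
| Rare, $Y$ | $(j,\pm,t)\in[m]\times\{\pm\}\times[0,1]$ | $\pm e_{m+j}$ | $\theta^\top e(s)$ | $p$ |
| Neutral, $O$ | $t\in[0,1]$ | none | $0$ | $p$ |

The data are uniform within each set. The reward space is $\{r_\theta:\theta\in\mathbb R^{2m}\}$, and tasks are drawn with $\theta$ uniform on $[-1,1]^{2m}$.

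All other states are *menus* and have reward zero. A menu is a tuple of absorbing states, and each action moves to one entry. Draw $o\in O$, $y\in Y$ and $x_1,\dots,x_n\in X$ independently and uniformly. Let $\nu_0$ be the law of a uniform choice among
$$M_1=(o,x_1),\quad M_2=(o,y),\quad M_3=(y,x_1),\quad M_4=(y,x_1,\dots,x_n).$$
On menus, set $\mu=p\nu_0$. Offline actions are uniform. The initial distribution is
$$\nu=\epsilon\nu_0+(1-\epsilon)\operatorname{Unif}(X),\qquad \epsilon=\min\{1,(c_0/6)D\sqrt{k/d}\}.$$

In outline, the first three menus force the fitted rewards on most states to resemble the true rewards, up to a shift and a common scale $\tau$. The rare states force $\tau$ to be small. An orthogonal projection that shrinks the common rewards this much must put most of its squared norm on exceptional states. The fourth menu forces those states to have small mass. Spherical, nearly orthonormal features cannot concentrate enough independent directions on so small a set.

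### 5.2 What Matters for the Lower Bound?

**Proposition 3 (Removing one ingredient).** *Let $d>4k$. In every instance, each of the following is achieved by some injective encoder.*

*(a) **No sphere.** The encoder is orthonormal and has zero regret on $\mathcal R$.*

*(b) **Relaxed orthogonality.** The encoder is spherical, has $\mathcal L_r\le4k/3$, and has zero regret on $\mathcal R$.*

*(c) **No least squares.** The encoder is spherical and orthonormal, and there is a linear map $r\mapsto z$ on $\mathcal R$ for which $\pi_z$ has regret at most $4k/((1-\gamma)\sqrt d)$ for every $r\in\mathcal R_1$.*

Part (b) shows that the condition $\mathcal L_r\le k/10$ in Theorem 2 has the optimal order. It also shows that the regularizer can exclude every good solution.

**Corollary 4.** *For every $d>16$ and $\gamma\in(0,1)$, there is a deterministic instance with $k=4$ and $D_\mu=O(\sqrt d)$ with the following properties, for every horizon $H$.*

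- *For $\lambda=0$, some global minimizer of the RLDP loss over spherical encoders has zero regret on all tasks.*
- *For every $\lambda>0$, every such global minimizer has average regret at least $c/(1-\gamma)$.*

To obtain it, take $D=\sqrt{d/4}$ in Theorem 2(b), and apply Theorem 1 and Proposition 3(b).

## 6 Conclusion

Constant norm and orthonormality together limit how much of a representation can be spent on rarely visited states. Under least-squares inference, this raises the worst-case dimension from $k$ to order $kD^2/\varepsilon^2$. No prediction loss or longer rollout removes the gap.

The constant in Theorem 1 is exact. The constant $c$ in Theorem 2 is very small and has not been optimized, so that theorem gives a scaling law and makes no numerical prediction for current benchmarks. The upper bounds use measurable encoders tailored to $\mathcal R$, and we do not claim that training finds them. Behavior-regularized actors, and lower bounds with a fixed number of actions, are not covered.

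## References

- A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.
- J. Benedetto and M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 2003.
- E. Cetin, A. Touati and Y. Ollivier. Finer behavioral foundation models via auto-regressive features and advantage weighting. arXiv:2412.04368, 2024.
- A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- P. Jajoo, H. Sikchi, S. Agarwal, A. Zhang, S. Niekum and M. White. Regularized latent dynamics prediction is a strong baseline for behavioral foundation models. arXiv:2603.15857, 2026.
- J. Kent and D. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, 1991.
- H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 1967.
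- R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.
- Y. Ollivier. Which features are best for successor features? arXiv:2502.10790, 2025.
- A. Touati, J. Rapin and Y. Ollivier. Does zero-shot reinforcement learning exist? ICLR, 2023.
- K.-H. Tu, C.-S. Chiang, H.-W. Chen, P.-C. Hsieh and T.-W. Ke. Task inference beyond least squares in behavioral foundation models. arXiv:2610.05350, 2026.
- C. Zheng, R. Karegoudra Jayanth and B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

## A Appendix

### A.1 Proof of Theorem 1 and Theorem 2(a)

For the upper bounds, enlarge $\mathcal R$ to dimension exactly $k$. Auerbach's lemma gives a basis $b=(b_1,\dots,b_k)^\top$ with $|b_i|\le1$ such that every $r=\theta^\top b\in\mathcal R_1$ has $\|\theta\|_\infty\le1$. Fix a Borel injection $\iota:\mathcal S\to(0,\pi/2)$.

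We use the following form of the theorem of Dvoretzky, Wald and Wolfowitz (1951). Let $\mu$ be atomless, let $F_1,\dots,F_N$ be bounded Borel maps into a Euclidean space, and let $p_1(s),\dots,p_N(s)$ be Borel probabilities. Then there is a Borel index $i(s)$ with
$$\mathbb E_\mu F_{i(s)}(s)=\mathbb E_\mu\sum_ip_i(s)F_i(s).$$

**Lemma 5 (Completion).** *Let $d\ge k+2$. Given $s\sim\mu$, let $v\in\mathbb R^k$ be drawn from finitely many Borel candidates $v_i(s)$ with Borel probabilities, where $\|v_i(s)\|^2<d$. Put $G=\mathbb E[vv^\top]$. There is an injective spherical encoder whose first $k$ coordinates at each $s$ equal one of the $v_i(s)$, and for which*
$$\Sigma_\phi=G\oplus\frac{d-\operatorname{tr}G}{d-k}I_{d-k},\qquad \mathbb E[\phi r]=(\mathbb E[vr],0)\quad\text{for all }r\in\mathcal R.$$

*Proof.* Let $\chi$ be independent and uniform on $\{\pm1\}^{d-k}$. Let $R_s$ rotate the last two coordinates of $\mathbb R^{d-k}$ by the angle $\iota(s)$. The random vector
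$$\Phi=\Big(v,\ \sqrt{\tfrac{d-\|v\|^2}{d-k}}\,R_s\chi\Big)$$
has squared norm $d$ and the stated moments. Apply the theorem above to $(\Phi\Phi^\top,\Phi b^\top)$ to select a deterministic $\phi$ with the same moments. The last two coordinates of $\phi(s)$ form a nonzero vector with argument $\pi/4+\iota(s)$ modulo $\pi/2$. This determines $s$. ∎

**Upper bound in Theorem 1.** Fix $d'\in(k,d)$ and $\zeta>0$. Over positive definite $k\times k$ matrices $Q$, minimize
$$4d'\,\mathbb E\log\Big(1+\frac{b^\top Qb}{4d'}\Big)+\zeta\operatorname{tr}Q-\log\det Q.$$
The first term is continuous and nonnegative, and the rest has compact sublevel sets. A minimizer therefore exists, and it satisfies
$$\mathbb E[\omega bb^\top]+\zeta I=Q^{-1},\qquad \omega(s):=\frac{4d'}{4d'+b(s)^\top Qb(s)}\in(0,1].\tag{1}$$
Note that $\omega\, b^\top Qb=4d'(1-\omega)$. Multiplying (1) by $Q$ and taking traces gives
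$$\mathbb E[1-\omega]\le\frac k{4d'}.\tag{2}$$
Define $a(s)=\omega(s)Q^{1/2}b(s)$. Then
$$\|a\|^2=4d'\omega(1-\omega)\le d',\qquad \mathbb E[aa^\top]\preceq Q^{1/2}\,\mathbb E[\omega bb^\top]\,Q^{1/2}\preceq I.$$

We now add mean-zero noise that supplies the missing second moment. Write $I-\mathbb E[aa^\top]=\sum_i\sigma_ig_ig_i^\top$ with orthonormal $g_i$ and $\sigma_i\ge0$. Let $Z=d'-\mathbb E\|a\|^2$, so that $Z>k-\mathbb E\|a\|^2=\sum_i\sigma_i$.

The equation $\|a(s)+tg_i\|^2=d'$ has roots $t_-\le0\le t_+$. The mean-zero distribution on these roots has variance $-t_-t_+=d'-\|a(s)\|^2$. With probability $\sigma_i/Z$, set $v=a(s)+tg_i$ with $t$ drawn from this distribution. With the remaining probability, set $v=a(s)$. Then $\|v\|^2\le d'$, $\mathbb E[v\mid s]=a(s)$, and
$$\mathbb E[vv^\top]=\mathbb E[aa^\top]+\sum_i\frac{\sigma_i}Z\,Z\,g_ig_i^\top=I.$$

Lemma 5 now gives an injective spherical orthonormal encoder. Let $r=\theta^\top b\in\mathcal R_1$. By (1), $\mathbb E[ar]=Q^{1/2}(Q^{-1}-\zeta I)\theta$, so
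$$\|\hat r\|^2=\theta^\top(Q^{-1}-2\zeta I+\zeta^2Q)\theta\ge\mathbb E[\omega r^2]-\zeta k.$$
By Pythagoras and (2),
$$\|r-\hat r\|^2\le\mathbb E[(1-\omega)r^2]+\zeta k\le\frac k{4d'}+\zeta k.$$
Let $\zeta\to0$ and $d'\to d$.

**Lower bound in Theorem 1.** Take disjoint sets $C_1,\dots,C_k$, each of mass $q=1/(2d)$, and let $\mathcal R$ be the span of their indicators. For a spherical orthonormal encoder, the projection of $1_{C_i}$ has squared norm $\|\mathbb E[\phi1_{C_i}]\|^2\le dq^2$. For $r=\sum_i\theta_i1_{C_i}$ with independent uniform signs,
$$\mathbb E_\theta\|r-\hat r\|^2\ge k(q-dq^2)=\frac k{4d}.\qquad∎$$

**Proof of Theorem 2(a).** Let $\pi^\star$ be optimal for $r$. Optimality of $\hat\pi_r$ for $\hat r$ gives $\langle q_{\pi^\star}-q_{\hat\pi_r},\hat r\rangle\le0$. Hence
$$(1-\gamma)\operatorname{Reg}(\phi,r)\le\langle q_{\pi^\star}-q_{\hat\pi_r},\,r-\hat r\rangle\le D\|r-\hat r\|.$$
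Apply Theorem 1. The bound $2/(1-\gamma)$ follows from $|r|\le1$. ∎

### A.2 Proof of Theorem 2(b)

We use the instance of Section 5.1. Since $k\ge4$, we have $m\ge2$ and $m\ge2k/5$. Fix
$$\eta=10^{-6},\quad\Lambda=10^5,\quad\alpha=10^{-12},\quad\beta=10^{-14},\quad\kappa=\eta^2/1280.$$

**Coverage.** Start from $\nu_0$ and follow any policy. The law of the selected absorbing state is dominated by the sum of the laws of the menu entries. Its $\mu$-density is thus at most $1/(2p)$ on $O$, at most $3/(4p)$ on $Y$, and at most $(n+2)/(4(1-3p))$ on $X$. Each bound is at most $1/p$, so the density has squared norm at most $1/p$.

On menus, the normalized state-action occupancy has mass $1-\gamma$ and $\rho$-density at most $(1-\gamma)(n+1)/p$.

Policies differ only on the $\epsilon\nu_0$ part of $\nu$, and nonnegative functions satisfy $\|f-f'\|^2\le\|f\|^2+\|f'\|^2$. Therefore
$$D_\mu^2\le\frac{2\epsilon^2}p,\qquad D_\rho^2\le\frac{2\epsilon^2}p\big(1+(1-\gamma)^2(n+1)\big).$$
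We have $1/p\le5d/(2c_0k)$ and $n+1\le2/p$. The choice of $\epsilon$ gives $D_\mu\le D$. If $(1-\gamma)^2\le k/d$, it also gives $D_\rho^2\le30\epsilon^2d/(c_0^2k)\le D^2$.

**Reduction to menus.** Fix a spherical encoder with $\mathcal L_r\le k/10\le m/4$. By linearity, $\hat r_\theta(s)=\theta^\top K(s)$ for a bounded Borel map $K:\mathcal S\to\mathbb R^{2m}$. At a menu, the BFM selects an entry that maximizes $\hat r_\theta$. Define
$$\ell(M)=\mathbb E\Big[\max_{s\in M}r_\theta(s)-r_\theta(\text{selected entry})\Big],$$
with the expectation over $\theta$ and tie-breaking. The average regret equals $\epsilon\,\mathbb E_{\nu_0}\ell/(1-\gamma)$. It suffices to prove
$$\mathbb E_{\nu_0}\ell\ge\kappa\beta/4,\tag{3}$$
which gives the theorem with $c=c_0\kappa\beta/24$.

Suppose that (3) fails. Then we can fix $o\in O$ with $\sum_{i=1}^4\mathbb E[\ell(M_i)\mid o]<\kappa\beta$. By Markov's inequality,
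$$\Pr_{y,x_1,\dots,x_n}\big[\ell(M_i)\ge\kappa\text{ for some }i\big]<\beta.\tag{4}$$
Put $U(s)=K(s)-K(o)$. For $s\in X\cup Y$, decompose
$$U(s)=u(s)e(s)+w(s),\qquad w(s)\perp e(s).$$
Call $s$ *aligned* if $u(s)>0$ and $\|w(s)\|\le\eta u(s)$.

**Lemma 6 (What the menus detect).**

*(i) If $s\in X\cup Y$ is not aligned, then $\ell(o,s)\ge\kappa$.*

*(ii) If $x\in X$ and $y\in Y$ are aligned and $u(x)/u(y)\notin[1/10,10]$, then $\ell(y,x)\ge\kappa$.*

*(iii) If some $x_a$ has $\|U(x_a)\|>6\|U(y)\|$ and $e(y)^\top U(x_a)\ge0$, then $\ell(y,x_1,\dots,x_n)\ge\kappa$.*

*Proof.* For $w\ne0$, the symmetric variable $\theta^\top w$ has second moment $\|w\|^2/3$ and fourth moment at most $3(\|w\|^2/3)^2$. The Paley–Zygmund inequality gives
$$\Pr[\theta^\top w>\|w\|/4]\ge\tfrac12\cdot\tfrac13\big(\tfrac{13}{16}\big)^2>\tfrac1{10}.\tag{5}$$

(i) Write $u=u(s)$, $w=w(s)$ and $t=\theta^\top e(s)$. The reward of $s$ is $t$ or $t/2$, and $t$ is independent of $\theta^\top w$.

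Suppose first that $w=0$, so $u\le0$. If $u<0$, the agent selects $s$ whenever $t<0$, and the loss is at least $1/8$. If $u=0$, the two entries always tie and the selection is independent of $\theta$. The selected reward then has mean zero, and the loss is again at least $1/8$.

Now suppose that $w\ne0$, so $\eta u<\|w\|$. On the event $\{-\eta/4\le t<0,\ \theta^\top w>\|w\|/4\}$ we have $\theta^\top U(s)>0$. The agent selects $s$ and loses at least $|t|/2$. By (5), the expected loss is at least $\frac12\cdot\frac{\eta^2}{64}\cdot\frac1{10}=\kappa$.

(ii) Name the two states $s,s'$ so that $u':=u(s')>10u$, where $u:=u(s)$. Let $v=U(s')-U(s)$. The labels $e(s)$ and $e(s')$ are orthogonal, so
$$e(s')^\top v\ge u'-\eta u,\qquad e(s)^\top v\ge-u-\eta u'.$$
Consider the event that $\theta^\top e(s)\in[\frac34,1]$, that $\theta^\top e(s')\in[\frac15,\frac14]$, and that the other coordinates contribute nonnegatively to $\theta^\top v$. Its probability is at least $\frac18\cdot\frac1{40}\cdot\frac12$. On this event,
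$$\theta^\top v\ge\tfrac15(u'-\eta u)-u-\eta u'>0.$$
The agent selects $s'$, although $r_\theta(s')\le\frac14$ and $r_\theta(s)\ge\frac38$. The loss is at least $1/5120\ge\kappa$.

(iii) Write $v=U(x_a)-U(y)=v_1e(y)+v'$ with $v'\perp e(y)$. Then $v_1\ge-\|U(y)\|$ and $\|v\|>5\|U(y)\|$. By (5), the event $\{\theta^\top e(y)\ge\frac34,\ \theta^\top v'\ge\|v'\|/4\}$ has probability at least $1/80$, and this also holds if $v'=0$. On this event, for either sign of $v_1$,
$$\theta^\top v\ge\tfrac14\big(|v_1|+\|v'\|\big)-\tfrac54\|U(y)\|>0.$$
The agent selects a common state, with reward at most $\frac12$, although $r_\theta(y)\ge\frac34$. The loss is at least $1/320\ge\kappa$. ∎

Call the first $m$ coordinates of $\theta$ the *common block*, and the last $m$ the *rare block*. The next lemma is the only place where we use the sphere and the bound on $\mathcal L_r$.

**Lemma 7 (Small sets hold few directions).** *Let $\mu(B)\le4p$. Each block contains a subspace $W$ of dimension at least $m/3$ such that every $\theta\in W$ satisfies*
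$$\hat r_\theta=\theta^\top U,\qquad\|\hat r_\theta1_B\|^2\le\alpha\|\hat r_\theta\|^2.$$

*Proof.* Rotate the features so that $\Sigma_\phi$ is diagonal, with entries $\sigma_i$. At most $\mathcal L_r/0.81\le0.31m$ of these entries are below $1/10$. The remaining functions $h_i=\phi_i/\sqrt{\sigma_i}$ are orthonormal, and $\sum_ih_i(s)^2\le10d$ at every state.

On their span, the positive semidefinite form $h\mapsto\|h1_B\|^2$ has trace at most $10d\mu(B)\le40c_0m$. At most $40c_0m/\alpha=0.04m$ of its eigenvalues exceed $\alpha$. Hence $\|h1_B\|^2\le\alpha\|h\|^2$ on a subspace of the feature span of codimension less than $m/2$.

Within either block, the preimage of this subspace under $\theta\mapsto\hat r_\theta$ has codimension at most $\lceil m/2\rceil-1$. Imposing the further condition $\theta^\top K(o)=0$ leaves dimension at least $\lfloor m/2\rfloor\ge m/3$. ∎

We now derive a contradiction from (4). Write $\mathbb E_X$ and $\mathbb E_Y$ for uniform averages over $X$ and $Y$.

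**Step 1: most states share one scale.** Call $(x,y)$ *matched* if both are aligned and $u(x)/u(y)\in[1/10,10]$. By (4) and Lemma 6(i, ii), a random pair is matched with probability greater than $1-\beta$.

Choose $y_0$ that is matched to more than a $1-\beta$ fraction of $X$, and set $\tau=u(y_0)/100>0$. For a random pair $(x,y)$, with probability at least $1-2\beta$ the state $x$ is matched to both $y$ and $y_0$. In that case both $x$ and $y$ are *typical*, meaning aligned with
$$\tau\le u(s)\le10^4\tau.$$
So at least a $1-2\beta$ fraction of each of $X$ and $Y$ is typical.

A typical state has $\|w(s)\|\le\tau/100$. For any orthogonal projector $\Pi$, it therefore satisfies
$$e(s)^\top\Pi U(s)\ge\tau\big(\|\Pi e(s)\|^2-0.01\big).$$
Let $Z\in\{X,Y\}$, and let $\Pi$ project onto a subspace of the corresponding block of dimension at least $m/3$. Then $\mathbb E_Z\|\Pi e\|^2\ge1/3$, and so
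$$\mathbb E_Z\big[1_{\rm typical}\,e^\top\Pi U\big]\ge\tau\big(\tfrac13-2\beta-0.01\big)\ge0.3\tau.\tag{6}$$

**Step 2: very few common states exceed this scale.** Let $T=\{x\in X:\|U(x)\|>\Lambda\tau\}$. We claim that $\mu(T)\le p$.

If not, then with probability at least $1-(1-p)^n>1/2$ some $x_a$ lies in $T$. Take the first such $x_a$. The state $y$ is independent of it and has a uniformly random sign. So, with conditional probability at least $\frac12-2\beta$, the state $y$ is typical and $e(y)^\top U(x_a)\ge0$.

A typical $y$ has $6\|U(y)\|<\Lambda\tau$. Lemma 6(iii) then gives $\ell(M_4)\ge\kappa$ with probability more than $1/5$, contradicting (4).

**Step 3: the rare states force a small scale.** Apply Lemma 7 to the rare block with $B=Y$, and let $\Pi$ project onto $W$. For a unit vector $\theta\in W$, the reward $r_\theta$ is supported on $Y$ and has $\|r_\theta\|^2=p/m$. Since $\hat r_\theta$ is its orthogonal projection,
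$$\|\hat r_\theta1_Y\|^2\le\alpha\|\hat r_\theta\|^2=\alpha\langle\hat r_\theta,r_\theta\rangle\le\alpha\|\hat r_\theta1_Y\|\sqrt{p/m}.$$
Thus $\|\hat r_\theta1_Y\|^2\le\alpha^2p/m$. Summing over an orthonormal basis of $W$ and dividing by $p$ gives $\mathbb E_Y\|\Pi U\|^2\le\alpha^2$. By (6), $0.3\tau\le\mathbb E_Y\|\Pi U\|\le\alpha$, so
$$\tau<4\cdot10^{-12}.\tag{7}$$

**Step 4: the common states force a larger scale.** Apply Lemma 7 to the common block with $B=(\mathcal S\setminus X)\cup T$, which has mass at most $4p$. Let $\Pi$ now project onto this new subspace $W$. Summing over an orthonormal basis of $W$, define
$$N=\sum_\theta\|\hat r_\theta\|^2=\mathbb E_\mu\|\Pi U\|^2.$$
The set $B$ contributes at most $\alpha N$, and $\|U\|\le\Lambda\tau$ outside $B$. Hence $N\le2\Lambda^2\tau^2$.

On the other hand, $\|\hat r_\theta\|^2=\langle\hat r_\theta,r_\theta\rangle$ gives $2N=\mathbb E_\mu[1_X\,e^\top\Pi U]$. Use (6) on the typical common states. Use Cauchy–Schwarz on the other common states, which have mass at most $2\beta$. This gives
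$$2N\ge0.3(1-3p)\tau-\sqrt{2\beta N}\ge0.29\tau-2\Lambda\sqrt\beta\,\tau\ge\tau/4.$$
Combining the two bounds on $N$ yields $\tau\ge1/(16\Lambda^2)=6.25\cdot10^{-12}$. This contradicts (7) and proves (3). ∎

### A.3 Proof of Proposition 3

We use $b$ and $\iota$ from Appendix A.1. If $r$ lies in the feature span, then $\hat r=r$ holds $\mu$-almost everywhere. The regret is then zero, because all occupancies have $\mu$-densities.

(a) Apply Gram–Schmidt to $\iota,b_1,\dots,b_k$, discard dependent functions, and extend to $d$ bounded orthonormal functions. Their span contains $\mathcal R$, and the first coordinate is injective.

(b) Apply Lemma 5 with $v=b/\sqrt k$. The feature span contains $\mathcal R$. Since $0\preceq G\preceq I$,
$$\mathcal L_r=\|G-I\|_F^2+\frac{(k-\operatorname{tr}G)^2}{d-k}\le k+\frac{k^2}{d-k}\le\frac{4k}3.$$

(c) Let $\sigma=2\sqrt{k/d}$, and let $\xi$ be independent of $s$ and uniform on $\{\pm\sqrt k\,e_i:i\in[k]\}$. Put
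$$C=\mathbb E[bb^\top]+\sigma^2I,\qquad v=C^{-1/2}(b+\sigma\xi).$$
Then $\mathbb E[vv^\top]=I$ and $\|v\|\le\sqrt k/\sigma+\sqrt k<\sqrt d$. Lemma 5 gives an injective spherical orthonormal encoder.

For $r=\theta^\top b\in\mathcal R_1$, choose $z=(C^{1/2}\theta,0)$. At every state,
$$|\phi(s)^\top z-r(s)|\le\sigma\sqrt k\,\|\theta\|_\infty\le2k/\sqrt d.$$
The policy $\pi_z$ is optimal for $\phi^\top z$, so its regret for $r$ is at most $4k/((1-\gamma)\sqrt d)$. ∎
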